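# Exact projection modulo an ideal: lifting non-negative polynomials from singular varieties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zuluaga, Vera and Peña showed that a polynomial that is positive on $D\cap V$, with $D$ compact and $V$ an affine variety, is congruent modulo the ideal of $V$ to a polynomial that is positive on $D$. We study this construction for polynomials with zeros, the case needed to certify an optimal value. For $D$ compact or closed semialgebraic, a non-negative lift exists whenever the constraints are nonsingular and transversal along the complex Zariski closure of the zero set.

Our main results show how singular points, real or not, destroy this exactness. If $V$ has infinitely many complex singular points, then some polynomial that is non-negative on $V$ has no non-negative lift of any degree. The same holds for every singular hypersurface in at least five variables, and for every singular complete intersection with enough variables for its codimension. In contrast, there are singular varieties of every positive dimension from which all non-negative polynomials lift, and we determine the irreducible plane curves with this property.

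## 1 Introduction

This paper concerns the projecting step in the algebraic approach to lift-and-project. Let $\mathcal P(D)$ be the cone of polynomials that are non-negative on $D\subseteq\mathbb R^n$, and let $V$ be an affine variety with ideal $I(V)$. Zuluaga, Vera and Peña [15, Thm. 2] proved that, for compact $D$, the cone $\mathcal P(D)+I(V)$ contains every polynomial that is *strictly* positive on $D\cap V$. They used this construction to recover several hierarchies for 0–1 programming, including that of [1]. However, an objective function minus its minimum always has a zero. We therefore ask when
$$\mathcal P(D\cap V)=\mathcal P(D)+I(V). \tag{1}$$

Two lines of work bear on this question. The first, in optimization, mostly treats strict positivity. It includes fixed-degree certificates on unbounded sets under a positivity condition at infinity [8], and the recently announced optimal convergence rates for sum-of-squares hierarchies [4]. For nonsingular equality constraints, Fletcher's exact penalty [7] and Nie's polynomial Lagrange multipliers [10] together indicate how to handle zeros, and Section 3 builds on both.

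The second line, in real algebraic geometry, studies (1) for $D=\mathbb R^n$ as an extension problem. Scheiderer [12] proved an extension theorem for nonsingular curves. Fernando [6] studied the analytic analogue and classified the germs in $\mathbb R^3$ that have the extension property. Singular points are also known to obstruct sums of squares [11]. That does not decide (1), because sums of squares already fail on nonsingular varieties of dimension three [12].

Call $V$ *exact* if (1) holds with $D=\mathbb R^n$. Throughout, singular points are taken over $\mathbb C$. We prove the following.

* Let $D$ be compact or closed semialgebraic. A polynomial in $\mathcal P(D\cap V)$ lies in $\mathcal P(D)+I(V)$ if its zero set satisfies a regularity condition, whatever $V$ looks like elsewhere (Theorem 3). The empty zero set gives [15, Thm. 2]. If all of $D\cap V$ is regular, the degree increases by at most a constant (Theorem 4).
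* An exact variety, of any dimension and codimension, has only finitely many singular points (Theorem 8).
* A hypersurface in $n\ge5$ variables is exact if and only if it is nonsingular. The same holds for complete intersections of codimension $c$ in $n\geq n_0(c)$ variables (Theorem 11).
* Singular exact varieties exist in every positive dimension (Example 3). An irreducible plane curve is exact if and only if its real singular points are nodes with two real tangents (Theorem 12).

Theorems 8 and 11 are the main contribution. Their negative parts produce a *single* polynomial for which no polynomial of any degree, however constructed, is a non-negative lift, even near one point. Hence no choice of certificates on $D$ repairs the failure. The proofs carry information from real zeros to a singular point along algebraic curves. Curves are used in a related way by Benoist [2] to study denominators in sums of squares. The configuration in Section 5, two sections meeting at one point, resembles one used by Voisin [14] for a different extension problem.

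Section 2 fixes the notation and Section 3 constructs lifts. Sections 4 and 5 prove the two obstruction theorems. Section 6 treats singular varieties that are exact and lists the cases left open.

## 2 Preliminaries

### 2.1 The lifting problem

Let $\mathcal H=\mathbb R[x_1,\dots,x_n]$ and $\omega(x)=1+|x|^2$.

**Blanket Assumption:** $V\subseteq\mathbb R^n$ is a non-empty affine variety, $f=(f_1,\dots,f_v)$ generates $I=I(V)$, the set $D$ is compact or closed semialgebraic, and $S=D\cap V$.

A *lift* of $p$ to $D$ is a polynomial $q\in\mathcal P(D)$ with $q\equiv p \bmod I$. We call $V$ *obstructed* if there are $p\in\mathcal P(V)$ and a zero $y\in V$ of $p$ such that no polynomial congruent to $p$ is non-negative on a neighborhood of $y$. In that case (1) fails for every $D$ that has $y$ in its interior.

Let $V_{\mathbb C}$ be the Zariski closure of $V$ in $\mathbb C^n$. Its ideal is $I\,\mathbb C[x]$. Each of its irreducible components is defined over $\mathbb R$ and contains a real point that is nonsingular on $V_{\mathbb C}$. Singular points, dimension and irreducibility always refer to $V_{\mathbb C}$, and $T_z$ denotes its Zariski tangent space at $z$.

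For $s\in\mathbb C^n$, let $\mathfrak m_s\subseteq\mathcal H$ be the maximal ideal of real polynomials vanishing at $s$. By the Chinese remainder theorem, a real polynomial can be given arbitrary finite Taylor expansions at finitely many points, provided no two of the points are conjugate and the expansions at real points are real.

We write $\varphi\lesssim\psi$ for $\varphi\le C\psi$. The constant $C$ may change from line to line.

### 2.2 From local to global inequalities

We use the Łojasiewicz inequality in the following form [5, Thm. 2.6.6]. Let $\varphi,\psi$ be continuous semialgebraic functions on a closed semialgebraic set, and let $\psi$ vanish wherever $\varphi$ does. Then $\psi^N=\chi\varphi$ for some $N$ and some continuous $\chi$.

**Lemma 1** *Let $F$ be continuous and $W\in\mathcal P(\mathbb R^n)$. Let $E$ be compact, or let $E$ be closed with $E$ and $F$ semialgebraic. Assume $-F\lesssim W$ on $E$ near each zero of $W$ in $E$. Then $F+C\omega^lW\ge0$ on $E$ for some $C\geq0$ and $l\in\mathbb N$.*

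**Proof.** Near the other points of $E$ the local inequality holds by continuity. By compactness,
$$\theta(t)=\min\{C\ge0: F+CW\ge0\text{ on }E\cap\{|x|\le t\}\}$$
is finite. This settles the compact case. In the other case $\theta$ is non-decreasing and semialgebraic, so it is bounded by a polynomial [5, Prop. 2.6.1]. □

## 3 Exact one-step constructions

### 3.1 Regular zero sets

Call $Z\subseteq S$ *regular* if there are $g_1,\dots,g_d\in\mathcal H$, with $d\geq0$, such that:

(a) near each point of $Z$, the set $D$ coincides with $\{g_1\ge0,\dots,g_d\ge0\}$;

(b) at each point $z$ of the Zariski closure of $Z$ in $\mathbb C^n$, the variety is nonsingular and the differentials of those $g_j$ that vanish at $z$ are linearly independent on $T_z$.

The empty set is regular for all $D$ and $V$. The next lemma provides a correction that moves points of $D$ onto $S$ up to second order.

**Lemma 2** *Let $Z$ be regular. There are $w\in\mathcal H$ vanishing on $Z$ and $\eta\in I^{\oplus n}$ such that $\xi=\eta/(1-w)$ satisfies, for $x\in D$ near any point of $Z$,*
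$$|\xi(x)|\lesssim|f(x)|,\qquad \operatorname{dist}(x-\xi(x),S)\lesssim|f(x)|^2 .$$

**Proof.** Let $\mathfrak c$ be the ideal of all $u\in\mathcal H$ for which some $\eta\in I^{\oplus n}$ satisfies
$$uf_k-\eta\cdot\nabla f_k\in I^2,\qquad \eta\cdot\nabla g_j\in g_jI+I^2\qquad\text{for all }k,j. \tag{2}$$
Fix $z$ in the Zariski closure of $Z$, and work in the local ring of $\mathbb C[x]$ at $z$. There $I$ is generated by some $h_1,\dots,h_c$ among the $f_k$ whose gradients at $z$ are independent. By (b), there are vectors $v_i$ over this ring with $v_i\cdot\nabla h_l=\delta_{il}$, and with $v_i\cdot\nabla g_j=0$ whenever $g_j(z)=0$. The remaining $g_j$ are units. Thus $\eta=\sum h_iv_i$ solves (2) locally with $u=1$.

Clearing denominators and taking real and imaginary parts gives $u\in\mathfrak c$ with $u(z)\ne0$. So $\mathfrak c+I(Z)$ has no complex zero, and the Nullstellensatz gives $w\in I(Z)$ with $1-w\in\mathfrak c$. Take the corresponding $\eta$.

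The first estimate is clear. Near $z\in Z$, the $h_i$ and the $g_j$ vanishing at $z$ are part of a coordinate system. Hence, for $x'$ near $z$,
$$\operatorname{dist}(x',S)\lesssim|f(x')|+\sum_j\max\{0,-g_j(x')\}.$$
For $x'=x-\xi(x)$, Taylor's formula and (2) give
$$f(x')=O(|f(x)|^2),\qquad g_j(x')=g_j(x)\bigl(1+O(|f(x)|)\bigr)+O(|f(x)|^2).$$
Since $g_j(x)\ge0$, the second estimate follows. □

**Theorem 3 (exact lifting)** *Let $p\in\mathcal P(S)$, and assume that $Z=\{x\in S:p(x)=0\}$ is regular. Then $p$ has a lift to $D$.*

**Proof.** Take $w,\eta,\xi$ from Lemma 2. There is $N\geq1$ such that $w^{2N}\lesssim p$ on $S$ near every point of $Z$. For semialgebraic $D$ this is the Łojasiewicz inequality on $S$. For compact $D$, cover $Z$ by the interiors of finitely many closed balls on which (a) holds, and apply the inequality to the part of $S$ in these balls. Put
$$F=p-(1+w+\dots+w^{N-1})\,\eta\cdot\nabla p .$$
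Then $F\equiv p \bmod I$, and $F=p-(1-w^N)\,\xi\cdot\nabla p$ near $Z$.

Let $x\in D$ be near a point of $Z$, and let $y\in S$ be nearest to $x-\xi(x)$. Writing $|f|=|f(x)|$, we have $|x-y|\lesssim|f|$ and
$$F(x)=p(y)+O(|w(y)|^N|f|)+O(|f|^2)\ge p(y)-C\sqrt{p(y)}\,|f|-C|f|^2\ge-C'|f|^2 .$$
At the points of $S\setminus Z$ we have $F=p>0$. By Lemma 1, some $F+C\omega^l|f|^2$ is a lift. □

If $p>0$ on $S$ and $q$ is a lift, then $q+|f|^2>0$ on $D$. So the case $Z=\emptyset$ gives the following.

**Corollary 1** *Theorems 2 and 3 of [15] hold for closed semialgebraic $D$ as well as for compact $D$.*

### 3.2 The degree of a lift

When the whole domain is regular, one correction serves for all polynomials.

**Theorem 4 (additive degree bound)** *Assume $S$ is non-empty and regular. There is $\delta$, depending only on $D$ and $V$, such that every $p\in\mathcal P(S)$ has a lift to $D$ of degree at most $\deg p+\delta$.*

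**Proof.** Apply Lemma 2 to $Z=S$, and put $e(x)=|\eta(x)|^2+\operatorname{dist}(x-\eta(x),S)$. On $D$ near a point of $S$ we have $|w|\lesssim\operatorname{dist}(\cdot,S)\lesssim|f|$. So $|\eta-\xi|=|w\xi|\lesssim|f|^2$, and therefore $e\lesssim|f|^2$. By Lemma 1, $e\lesssim\omega^l|f|^2$ on all of $D$ for some $l$.

Let $m=\deg p$. We claim that $p-\eta\cdot\nabla p\ge-C\omega^{m/2}e$ on $\mathbb R^n$. If $e(x)\le1$, take $y\in S$ nearest to $x-\eta(x)$. Then $|x-y|\le2$, and Taylor's formula gives
$$p(x)-\eta(x)\cdot\nabla p(x)=p(y)+O\bigl(\omega(x)^{m/2}e(x)\bigr).$$
If $e(x)>1$, then $|p-\eta\cdot\nabla p|\lesssim\omega^{m/2}(1+|\eta|)\lesssim\omega^{m/2}e$. This proves the claim. Hence $p-\eta\cdot\nabla p+C\omega^{l+\lceil m/2\rceil}|f|^2$ is a lift for large $C$. □

In particular, every nonsingular variety is exact. For positive polynomials of large enough degree and compact $D$, no increase in degree is needed [15, Cor. 1]. For polynomials with zeros an increase is unavoidable, even with one 0–1 variable.

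**Example 1** Let $k\ge2$, $h=t(t-1)\cdots(t-k+1)$, and $V=\{(t,y)\in\mathbb R\times\mathbb R^2:h(t)=0\}$. For even $m\ge4$ and large $C$,
$$p=(|y|^2-1)^2|y|^{m-4}+t\,y_1^{m-1}+Ct^2$$
has degree $m$ and lies in $\mathcal P(V)$. Suppose $q=p+hG$ is non-negative near the circle $\{t=0,|y|=1\}$. Then $\partial_tq=y_1^{m-1}+h'(0)G$ vanishes on that circle. This forces $\deg G\ge m-1$, so $\deg q\ge m+k-1$.

### 3.3 Finitely many zeros

With finitely many zeros, the problem is local even at singular points. The next result is modeled on Scheiderer's local-global principle for sums of squares [13].

**Theorem 5 (local criterion)** *Let $D$ be closed semialgebraic, and let $p\in\mathcal P(S)$ have finitely many zeros in $S$. Then $p$ has a lift to $D$ if and only if near each zero $z$ there is a $C^\infty$ map $\alpha$ with $F_z:=p+\alpha\cdot f\ge0$ on $D$.*

**Proof.** Necessity is clear. For sufficiency, the Łojasiewicz inequality gives $N$ with $|x-z|^N\lesssim|p|+|f|$ on $D$ near each zero $z$. Choose a polynomial map $a$ that agrees with the corresponding $\alpha$ to order $N$ at every zero, and put $F=p+a\cdot f$. On $D$ near $z$ we have $|p|\le F_z+C|f|$, so
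$$|F-F_z|\lesssim|x-z|^N|f|\lesssim F_z|f|+|f|^2 .$$
Thus $-F\lesssim|f|^2$ there, and Lemma 1 applies. □

## 4 Varieties with non-isolated singularities

A single complementarity constraint shows the mechanism of this section.

**Example 2** Let $V=\{x\in\mathbb R^3:x_1x_2=0\}$ and $p=x_2+x_2^2+(x_1-1-x_3^2)^2\in\mathcal P(V)$. A lift $q=p+x_1x_2G$ must have zero gradient on the parabola $x_2=0$, $x_1=1+x_3^2$. So $1+(1+x_3^2)G=0$ on the parabola. This is impossible at its complex point $(0,0,i)$, which is a singular point of $V$.

To find such curves in general, we use Bertini's theorem [9, Thm. 3.3.1]: if a morphism from an irreducible variety to projective space has an image of dimension at least two, then the preimage of a general hyperplane is irreducible.

**Lemma 6** *Let $Y\subseteq\mathbb C^n$ be irreducible, defined over $\mathbb R$, and of dimension $k\ge2$. Let $\mathfrak b\subseteq\mathcal H$ be an ideal whose zeros in $Y$ form a set of dimension at most $k-2$. For every $a\in\mathcal H$ there is $a'\in a+\mathfrak b$ such that $Y\cap\{a'=0\}$ is irreducible of dimension $k-1$.*

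**Proof.** Let the $b_i$ generate $\mathfrak b$, and let $Y^\circ$ be the part of $Y$ where they do not all vanish. The polynomials $a,b_i,x_jb_i$ define an injective morphism from $Y^\circ$ to projective space. So a general linear combination $a'$ of them cuts $Y^\circ$ in an irreducible set of dimension $k-1$. Real coefficient vectors are Zariski dense, so we may take $a'$ real, with coefficient $1$ on $a$. Every component of $Y\cap\{a'=0\}$ has dimension at least $k-1$, and therefore meets $Y^\circ$. □

**Lemma 7** *Assume $V$ has infinitely many singular points. Then there is an irreducible curve $\Gamma\subseteq V_{\mathbb C}$, defined over $\mathbb R$, such that:*

*(i) $\Gamma$ contains a real arc through a nonsingular point $y$ of $V$;*

*(ii) $\Gamma$ contains a singular point $s$ of $V$ at which $\Gamma$ itself is nonsingular;*

*(iii) for some coordinate $t=x_i$, the number $\tau=t(s)$ is not real and $t-\tau$ is a local parameter of $\Gamma$ at $s$.*

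**Proof.** The singular locus contains an irreducible curve $\Sigma$. It lies in a component $X$ of $V_{\mathbb C}$ of dimension at least two. Fix a real point $y\in X$ that is nonsingular on $V_{\mathbb C}$.

We first cut $X$ down to a surface. Start with $Y=X$. While $\dim Y\ge3$, choose a real polynomial $a$ that vanishes on $\Sigma\cup\bar\Sigma\cup\{y\}$ and whose differential is nonzero on the tangent space of $Y$ at $y$. Apply Lemma 6 with $\mathfrak b=I(\Sigma\cup\bar\Sigma)\cap\mathfrak m_y^2$, and replace $Y$ by $Y\cap\{a'=0\}$. We end with an irreducible surface $Y\supseteq\Sigma$ that is defined over $\mathbb R$ and nonsingular at $y$.

Let $\nu:Y'\to Y$ be the normalization. It is finite, defined over $\mathbb R$, and an isomorphism near the real point $y'=\nu^{-1}(y)$. The affine surface $Y'$ has finitely many singular points. Let $t$ be a coordinate that is not constant on $\Sigma$. The function $t\circ\nu$ has finitely many critical values on the nonsingular part of $Y'$. So we can choose $s\in\Sigma$ such that $\tau=t(s)$ is not real, is not a critical value, and is not a value at a singular point of $Y'$. Fix $\sigma\in\nu^{-1}(s)$.

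The finite set $\nu^{-1}(s)$ is disjoint from its conjugate. Hence there is a real regular function $a$ on $Y'$ such that:

* $a(\sigma)=0$, and $da$ and $d(t\circ\nu)$ are independent at $\sigma$;
* $a=1$ at the other points of $\nu^{-1}(s)$;
* $a(y')=0$ and $da(y')\ne0$.

By Lemma 6 we may keep these conditions and assume that $\Gamma'=\{a=0\}$ is an irreducible curve. Put $\Gamma=\nu(\Gamma')$. The implicit function theorem at $y'$ gives (i).

The point $\sigma$ is the only point of $\Gamma'$ over $s$. So $\mathcal O_{\Gamma',\sigma}$ is finite over $\mathcal O_{\Gamma,s}$, and its maximal ideal is generated by $t-\tau$. By Nakayama's lemma the two rings are equal. This gives (ii) and (iii). □

**Theorem 8 (non-isolated singularities)** *If $V$ has infinitely many singular points, then $V$ is obstructed.*

**Proof.** Take $\Gamma,y,s,t,\tau$ from Lemma 7, and let $k=\dim T_y$. Let $J\subseteq\mathbb C[x]$ be the ideal of $\Gamma$, and consider the $\mathbb C[\Gamma]$-module
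$$M=J/(J^2+I\,\mathbb C[x]).$$
At a nonsingular point $z$ of $\Gamma$, taking differentials identifies the fiber of $M$ with the space of linear forms on $T_z$ that vanish on the tangent line of $\Gamma$. The fiber thus has dimension $\dim T_z-1$.

At a general point of $\Gamma$ this dimension is $k-1$, so $M$ has rank $k-1$. The point $s$ is singular and lies on the $k$-dimensional component through $y$, so the fiber at $s$ has dimension at least $k$. Since $\mathcal O_{\Gamma,s}$ is a discrete valuation ring, the localization $M_s$ has a nonzero torsion summand. Take a generator of a cyclic torsion summand and clear denominators. This gives $g\in J$ and $N$ with
$$(t-\tau)^N(t-\bar\tau)^N g\in J^2+I\,\mathbb C[x],\qquad dg(s)|_{T_s}\ne0. \tag{3}$$
The ideal $J$ is generated by real polynomials $j_1,\dots,j_r$, and the factor in front of $g$ is real. So we may replace $g$ by its real or imaginary part and assume $g\in\mathcal H$.

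Put $W=\sum j_i^2$. The factor in (3) has no real zero, so $|g|\lesssim W$ on $V$ near every point. By Lemma 1, some $p=g+C\omega^lW$ lies in $\mathcal P(V)$. It vanishes on $\Gamma$, and $dp(s)=dg(s)$.

Suppose $q\equiv p \bmod I$ is non-negative near $y$. Then $q$ attains a local minimum at each point of a real arc of $\Gamma$, so $\nabla q=0$ on that arc. The arc is Zariski dense in $\Gamma$, so $\nabla q(s)=0$. But $dq(s)$ and $dg(s)$ agree on $T_s$, which contradicts (3). □

Adding one continuous variable turns each singular point into a line of singular points. Together with Theorem 4, this gives the following.

**Corollary 2** *For every $V$, the cylinder $V\times\mathbb R$ is exact if $V$ is nonsingular, and is obstructed otherwise.*

## 5 Complete intersections

In this section $I=\langle f_1,\dots,f_c\rangle$ with $c\geq1$, and $\dim V=n-c$. All components then have dimension $n-c$, and a point is singular exactly when the gradients $\nabla f_k$ are dependent there.

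At an isolated singular point, a curve as in Lemma 7 need not exist. Instead we use two curves that demand different Lagrange multipliers at the singular point.

### 5.1 Local normal forms

One case can be settled directly.

**Lemma 9** *If $c=1$ and $f_1\in\mathfrak m_s^3$ for a real point $s$, then $V$ is obstructed.*

**Proof.** Let $s=0$. Choose a unit vector $e$ at which the lowest homogeneous part of $f_1$ is nonzero. For some $\theta<1$, the form $p_0=\theta|x|^2-(e\cdot x)^2$ is non-negative on $V$ near $0$. By Lemma 1, some $p=p_0+C\omega^l|x|^4$ lies in $\mathcal P(V)$. Every $q\equiv p \bmod I$ satisfies $q(te)=(\theta-1)t^2+O(t^3)$. □

By Birch's theorem [3], for each $k$ there is $N(k)$ such that every rational cubic form in at least $N(k)$ variables vanishes on a $k$-dimensional rational subspace. By compactness of the Grassmannian, the same holds over $\mathbb R$. Put $n_0(c)=2c+N(2c+2)$.

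Assume $n\geq2c+2$. Fix a singular point $s$, and let $\mathfrak m=\mathfrak m_s$ and $\mathcal O=\mathcal H_{\mathfrak m}$. Since the gradients are dependent at $s$, there is $\lambda\in\mathcal H^{\oplus c}$ with
$$\lambda(s)\ne0,\qquad h:=\lambda\cdot f\in\mathfrak m^2 .$$
Split the indices into
$$N_1=\{1,\dots,c+1\},\qquad N_2=\{c+2,\dots,2c+2\},\qquad N_0=\{2c+3,\dots,n\}.$$
Given $a_1,\dots,a_n\in\mathcal H$, define
$$\mathfrak r=\langle a_i:i\in N_0\rangle,\qquad J_k=\langle a_i:i\in N_0\cup N_k\rangle\quad(k=1,2),\qquad \mathfrak a=J_1+J_2 .$$

**Lemma 10** *Assume one of the following: $s$ is not real; or $n\ge n_0(c)$; or $c=1$, $n\ge5$ and $h\notin\mathfrak m^3$. After possibly replacing $\lambda$ by $-\lambda$, there are $a_1,\dots,a_n\in\mathcal H$ such that, in $\mathcal O$, we have $\mathfrak m^2\subseteq\mathfrak a\subseteq\mathfrak m$ and one of the following holds.*

*(I) $h\in\sum_{i\in N_1}\mu_ia_i^2+J_2^2+\mathfrak a^3$ with $\mu_i\in\mathcal O$, and $\mu_i(s)>0$ if $s$ is real.*

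*(II) The point $s$ is real, $\mathfrak a=\mathfrak m$, and $h\in\sum_{i\in N_1}\epsilon_ia_i^2-\sum_{i\in N_2}\epsilon_ia_i^2+(\mathfrak r+\mathfrak m^2)^2$ with $\epsilon_i\in\{0,1\}$.*

*These properties persist if the $a_i$ are changed by elements of $\mathfrak m^4$.*

**Proof.** The last assertion follows from $\mathfrak m^4\subseteq\mathfrak a^2$ and Nakayama's lemma.

If $s$ is not real, diagonalize the Hessian of $h$ at $s$ by complex affine coordinates centered at $s$. Let the $a_i$ be real polynomials that agree with these coordinates to first order at $s$. Then $\mathfrak a=\mathfrak m$ in $\mathcal O$, and (I) holds.

Now let $s$ be real. We use the following observation. Suppose $h=\sum M_{ij}b_ib_j$, where $b_1,\dots,b_n$ generate an ideal between $\mathfrak m^2$ and $\mathfrak m$, and $M$ is a symmetric matrix over $\mathcal O$. If $M(s)$ is positive definite on a subspace of dimension $c+1$, then completing $c+1$ squares over $\mathcal O$ gives (I). The resulting $a_i$ become polynomials after multiplication by units.

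Let $Q$ be the quadratic part of $h$ at $s$. If $Q$ is definite on a subspace of dimension $c+1$, the observation applies to $\pm h$ with $b_i=x_i-s_i$. So assume it is not. Then $\operatorname{rank}Q\le2c$.

*Case $n\ge n_0(c)$.* The cubic part of $h$ vanishes on a subspace of $\ker Q$ of dimension $2c+2$. Choose affine coordinates $a_i$ centered at $s$ in which this subspace is $\{a_i=0:i\in N_0\}$. Then $h\in\mathfrak r^2+\mathfrak r\mathfrak m^2+\mathfrak m^4$, which is (II) with all $\epsilon_i=0$.

*Case $c=1$, $n\ge5$, $Q\ne0$.* Up to sign, $Q=z_1^2-\epsilon z_2^2$ with $\epsilon\in\{0,1\}$. Here $z_2$ is omitted if $\epsilon=0$. Completing squares gives polynomial local coordinates $(z,y)$ with
$$h\equiv z_1^2-\epsilon z_2^2+\varphi(y) \bmod \mathfrak m^4, \tag{4}$$
where $\varphi$ is a cubic form.

Suppose first that $\varphi$ is a constant times the cube of a linear form, say $\varphi=\kappa y_1^3$. Take $a_1=z_1$ and $a_5=y_1$, take $a_3=z_2$ if $\epsilon=1$, and put the other coordinates in the remaining places. Then (II) holds.

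Otherwise, fix a real direction at which $\varphi\neq0$. On some real line in that direction, $\varphi$ is not a constant times a cube, and so it has a simple real root. Thus $\varphi$ has a real zero with nonzero gradient. After a linear change of $y$,
$$\varphi\in y_1^2y_2+\mathfrak m\langle y_2,y_3,\dots\rangle^2 .$$
Let $b$ be the list $(z,\,y_1^2,\,y_2,\,y_3,\dots)$, and let $\mathfrak a$ be the ideal it generates. Then $\mathfrak m^2\subseteq\mathfrak a$ and $\mathfrak m^4\subseteq\mathcal Oy_1^4+\mathfrak m\mathfrak a^2$. So $h$ is a quadratic form in $b$ over $\mathcal O$. Writing $w$ for the entry $y_1^2$, its matrix at $s$ is that of
$$z_1^2-\epsilon z_2^2+wy_2+\kappa w^2$$
for some real $\kappa$. This form is positive definite on a plane, so the observation gives (I). □

### 5.2 Two curves with incompatible multipliers

**Theorem 11 (complete intersections)** *Let $I(V)=\langle f_1,\dots,f_c\rangle$ and $\dim V=n-c$. Assume one of the following:*

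*(i) $c=1$ and $n\ge5$;*

*(ii) $n\ge n_0(c)$;*

*(iii) $n\ge2c+2$ and $V$ has no real singular point.*

*Then $V$ is exact if it is nonsingular, and is obstructed otherwise.*

**Proof.** The nonsingular case follows from Theorem 4. Let $s$ be a singular point. If $c=1$, $s$ is real and $h\in\mathfrak m^3$, then Lemma 9 applies. In all other cases Lemma 10 applies, and we take the $a_i$ from it.

*Step 1: the curves.* Let $X$ be a component of $V_{\mathbb C}$ through $s$, and let $y\in X$ be a real nonsingular point of $V$. Change the $a_i$ modulo $\mathfrak m^4$ so that they all vanish at $y$ and any $n-c-1$ of their differentials are independent on $T_y$.

Now cut $X$ successively by the $a_i$ with $i\in N_0$, adjusting each by Lemma 6 with $\mathfrak b=\mathfrak m^4\cap\mathfrak m_y^2$. Continue in the same way with the indices in $N_1$, and separately with those in $N_2$. Then
$$\Gamma_k=X\cap\{a_i=0:i\in N_0\cup N_k\},\qquad k=1,2,$$
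are irreducible curves through $s$. Each contains a real arc through $y$ that consists of nonsingular points of $V$.

*Step 2: splitting $h$.* Put
$$d_k^2=\sum_{i\in N_0\cup N_k}a_i^2,\qquad r^2=\sum_{i\in N_0}a_i^2,\qquad W=d_1^2d_2^2+r^2 .$$
Then $W\in J_1^2\cap J_2^2$. Since $|a|^2\le2\max\{d_1^2,d_2^2\}$, on $\mathbb R^n$ we have
$$r^2+|a|^2\min\{d_1^2,d_2^2\}\le2W. \tag{5}$$
We claim that $h=A_1-A_2$ with $A_k\in J_k^2\mathcal O$, and that $-A_1\lesssim W$ on $V$ near $s$ if $s$ is real.

In case (I), use the inclusion $\mathfrak a^3\subseteq\mathfrak m\langle a_i:i\in N_1\rangle^2+J_2^2$. It lets us take
$$A_1\in\sum_{i\in N_1}\mu_ia_i^2+\mathfrak m\langle a_i:i\in N_1\rangle^2 .$$
If $s$ is real, this function is non-negative near $s$.

In case (II), the equality $\mathfrak m=J_1+J_2$ in $\mathcal O$ gives
$$(\mathfrak r+\mathfrak m^2)^2\subseteq(\mathfrak r+\mathfrak mJ_1)^2+(\mathfrak r+\mathfrak mJ_2)^2 .$$
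So we can take $A_k\in\sum_{i\in N_k}\epsilon_ia_i^2+(\mathfrak r+\mathfrak mJ_k)^2$. Then $-A_k\lesssim r^2+|a|^2d_k^2$ near $s$ for $k=1,2$. On $V$ we have $A_1=A_2$, so (5) proves the claim.

*Step 3: the polynomial.* Choose $u\in\mathcal H$ with $u(s)\ne0$ such that $uA_k\in J_k^2$ and $u\mathfrak m^2\subseteq\mathfrak a$ hold in $\mathcal H$.

Let $z\ne s$ be a point of $V$. Some element of $\mathfrak m^2$ is nonzero at $z$, so $|u|\lesssim|a|$ near $z$. Hence $|u^4A_k|\lesssim|a|^2d_k^2$ near $z$ for $k=1,2$. The polynomials $u^4A_1$ and $u^4A_2$ agree on $V$, so (5) gives $|u^4A_1|\lesssim W$ on $V$ near $z$.

Together with Step 2 and Lemma 1, this yields
$$p=u^4A_1+C\omega^lW\in\mathcal P(V),\qquad p\in J_1^2,\qquad p-u^4h\in J_2^2 .$$
In particular, $p$ vanishes on both curves.

*Step 4: no lift exists.* Suppose $q=p-G\cdot f$, with $G\in\mathcal H^{\oplus c}$, is non-negative near $y$. Then $\nabla q=0$ on both real arcs near $y$.

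On the arc of $\Gamma_1$ we have $\nabla p=0$, so $\sum G_k\nabla f_k=0$. The gradients are independent there, so $G=0$ on the arc. Hence $G=0$ on $\Gamma_1$, and $G(s)=0$.

On the arc of $\Gamma_2$, write $q=(p-u^4h)+(u^4\lambda-G)\cdot f$. The same argument gives $G(s)=u(s)^4\lambda(s)\ne0$. This is a contradiction. □

## 6 Exact varieties with singular points

Nonsingularity is not necessary for exactness in general. The first example shows that Theorem 8 cannot be strengthened to exclude all singular points, and that large dimension alone does not suffice in Theorem 11.

**Example 3** For $k\ge1$, let $V=(\mathbb R^k\times\{0\})\cup(\{0\}\times\mathbb R^k)$, which is singular at the origin. Let $p\in\mathcal P(V)$. If $p(0,0)=0$, then $p(x,0)+p(0,y)$ is a lift to $\mathbb R^{2k}$. Otherwise $p(x,0)p(0,y)/p(0,0)$ is a lift. So $V$ is exact.

For irreducible plane curves, non-real singular points play no role at all. The condition at real points below is the one familiar from the local theory of curves in [12, 6].

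**Theorem 12 (plane curves)** *Let $V\subseteq\mathbb R^2$ be an irreducible curve with $I(V)=\langle h\rangle$. If the Hessian of $h$ is indefinite at every real singular point, then $V$ is exact. Otherwise $V$ is obstructed.*

**Proof.** Assume the Hessian condition, and let $p\in\mathcal P(V)\setminus I$. Then $p$ has finitely many zeros on $V$, and we check the criterion of Theorem 5. At a nonsingular zero, use smooth coordinates $(h,t)$ and take $F_z=p(0,t)$. At a singular zero, the Morse lemma gives smooth coordinates $(u,t)$ with $h=ut$, and we take $F_z=p(u,0)+p(0,t)$.

Now let $s$ be a real singular point with semidefinite Hessian. If the Hessian is zero, Lemma 9 applies. Otherwise we find a polynomial $p_0$ with
$$p_0(s)=0,\qquad \nabla p_0(s)\ne0,\qquad -p_0\lesssim|x-s|^2\ \text{ on }V\text{ near }s.$$
If the Hessian is definite, then $s$ is isolated in $V$ and we take $p_0=x_1-s_1$. If it has rank one, then as in (4) we have $\pm h\equiv z^2-\kappa t^3 \bmod \mathfrak m_s^4$ in polynomial local coordinates. So $z^2=\kappa t^3+O(t^4)$ on $V$ near $s$. Take $p_0=z$ if $\kappa=0$, and $p_0=\kappa t$ otherwise.

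By Lemma 1, some $p=p_0+C\omega^l|x-s|^2$ lies in $\mathcal P(V)$. Since $I\subseteq\mathfrak m_s^2$, every polynomial congruent to $p$ vanishes at $s$ with nonzero gradient. It therefore takes negative values near $s$. □

**Remark 1** These results do not classify all exact varieties. By Theorem 8, only isolated singular points remain to be understood. Among hypersurfaces in at least three variables, the cases left open are isolated singular points for $n=3$ and isolated real singular points for $n=4$. In higher codimension, we do not know the smallest $n$ for which Theorem 11 holds, nor the general answer for varieties that are not complete intersections.
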